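# A Complexity Trichotomy for Bilevel Quantile Problems with Independent Random Costs and Bounded Influence of the Leader

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the bilevel linear problem with quantile criterion in which the Follower's random costs are independent and have, up to location and scale, a fixed density $p$. The density is arbitrary, subject to mild moment, Hölder, and computability conditions. The dimensions of both levels are unrestricted, but the Leader can change the law of the Follower's cost vector by at most a fixed $\theta<1$ in total variation. We determine for which $p$ the normalized problem can be solved in randomized polynomial time with an additive error $\varepsilon$ in the objective value and the reliability level. Let $h(t)$ be the Hellinger distance between $p$ and its shift by $t$. If $h(2t)/h(t)\to2$ as $t\to0$, there is an approximation scheme, and the degree of its running time can be made independent of $\varepsilon$ exactly when $p>0$ almost everywhere. Otherwise there is no approximation scheme, however small $\theta$ is. The negative statements are conditional on circuit lower bounds for $k$-Clique and 3-SAT. The normal, lognormal, and uniform laws represent the three cases.

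Keywords: *stochastic programming, bilevel problem, quantile criterion, approximation scheme, Hellinger distance, hardness of approximation*

## INTRODUCTION

Ivanov [1] studied the bilevel linear problem with quantile criterion in which the Follower's costs are random. For absolutely continuous costs he showed that the Follower's response is almost surely unique. He also proved that an optimal strategy exists and, using [2], that sample approximations converge for all but countably many reliability levels. Each sample approximation, however, is a deterministic bilevel problem, and such problems are strongly NP-hard [3]. It remains to find out whether random costs make the problem easier to solve, and which distributions do so.

For discrete distributions, bilevel quantile problems reduce to mixed integer programs [4]. The structure and stability of risk-averse models are treated in [5]. The closest complexity results are those of Buchheim, Henke, and Irmai [6], who consider a continuous knapsack Follower, one Leader's variable, and the expectation criterion. They prove #P-hardness for uniform coefficients and give a pseudo-polynomial additive scheme for independent ones. Approximation schemes for a single-level knapsack problem with a probabilistic constraint are given in [7]. We know of no published classification of distributions by the approximability of the bilevel problem.

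We obtain such a classification for independent costs with a common admissible density $p$, when the Leader's influence on the law of the costs is bounded. Section 1 gives the definitions. Write $N$ for the input length and $h(t)$ for the Hellinger distance between $p$ and its shift by $t$.

| Density | Time to find an $\varepsilon$-solution | Examples |
|---|---|---|
| $h(2t)/h(t)\to2$, $p>0$ a.e. | $K(\varepsilon)N^{O(1)}$ | normal, Laplace, Cauchy |
| $h(2t)/h(t)\to2$, $p=0$ on a set of positive measure | $N^{K(\varepsilon)}$, but not $K(\varepsilon)N^{O(1)}$ | lognormal, triangular |
| $h(2t)/h(t)\not\to2$ | not polynomial for some fixed $\varepsilon$ | uniform, exponential, truncated normal |

The negative entries rest on the complexity hypotheses in Corollary 1.

Several ideas come from earlier work. The classification resembles Shepp's theorem [8] on equivalence of the law of an i.i.d. sequence to its translates, although the boundary here is not finiteness of the Fisher information. The expansions of root densities follow Le Cam's theory [9]. Gradients at random points were used to find the relevant directions of a function on Gaussian space in [10]. Enumeration of a few linear forms goes back at least to [11]. Proposition 2(c) was suggested by the quasi-linear maps of [12], and the simulation of logic by a linear program by [13].

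Section 1 states the problem. Section 2 studies shifts of the density. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 classifies some common distributions.

## 1. STATEMENT OF THE PROBLEM

Let $U=\{u\in\mathbb R^n\mid A_1u\le b_1\}$ and $Y=\{y\in\mathbb R^m\mid B_2y\le b_2,\ y\ge0\}$ be nonempty and bounded. The Follower's optimal set and the Leader's loss are
$$Y^*(u,x)=\operatorname*{Arg\,min}_{y\in Y}(A_2u+x)^\top y,\qquad \Psi(u,x)=c_1^\top u+\min_{y\in Y^*(u,x)}(f+Cu)^\top y .$$
The problem of [1] is
$$\psi^*(\alpha)=\min_{u\in U}[\Psi(u,X)]_\alpha,\qquad [\Psi]_\alpha=\min\{\psi\mid \mathbf P\{\Psi\le\psi\}\ge\alpha\}.\tag{1}$$
We take $X_j=\mu_j+\sigma_j\xi_j$, where $\sigma_j>0$ and the $\xi_j$ are independent copies of a variable $\xi$ with a fixed density $p$. The matrices, the vectors, and the numbers $\mu_j,\sigma_j$ form a rational input of length $N$. By [1], the minimum in (1) is attained, and for each $u$ the set $Y^*(u,X)$ is almost surely a singleton.

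We choose units so that, in Euclidean norms,
$$|c_1^\top u|\le1,\qquad |f+Cu|\le1,\qquad |y|\le1\qquad(u\in U,\ y\in Y).\tag{2}$$
Fix rational $\alpha,\theta\in(0,1)$. We consider the instances satisfying (2) in which the Leader's *influence* is at most $\theta$:
$$d_{TV}(A_2u+X,\ A_2u'+X)\le\theta\qquad(u,u'\in U).\tag{3}$$
For normal costs, (3) bounds the Euclidean diameter of $A_2U$ measured in standard deviations. It does not bound the dimension of this set, so a grid search may still be exponential.

For $0<\varepsilon<1-\alpha$, an *$\varepsilon$-solution* is a strategy $u\in U$ with
$$[\Psi(u,X)]_\alpha\le\psi^*(\alpha+\varepsilon)+\varepsilon .$$
Algorithms are randomized and must succeed with probability at least $2/3$. Constants depending only on $p,\alpha,\theta,\varepsilon$ may be built into them.

**Remark 1.** The function $\psi^*$ is nondecreasing with values in $[-2,2]$, so $\int_0^{1-\varepsilon}(\psi^*(\alpha+\varepsilon)-\psi^*(\alpha))\,d\alpha\le4\varepsilon$. Thus, outside a set of levels of measure at most $4\sqrt\varepsilon$, an $\varepsilon$-solution is within $\varepsilon+\sqrt\varepsilon$ of $\psi^*(\alpha)$ itself.

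Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R)$, and put
$$p_t=p(\cdot-t),\qquad q=\sqrt p,\qquad q_t=\sqrt{p_t},\qquad d_t=q_t-q,\qquad h(t)=\|d_t\|.$$
The function $h$ is even, continuous, subadditive, at most $\sqrt2$, and positive for $t\ne0$. Recall that the Hellinger distance dominates $d_{TV}$ and that its square is subadditive over independent coordinates.

We call $p$ *admissible* if, for some $\delta\in(0,1]$,
$$\mathbf E|\xi|^\delta<\infty,\qquad h(t)=O(|t|^\delta),\tag{4}$$
and its distribution function can be evaluated within $\zeta$ in time polynomial in $1/\zeta$ and the length of the argument. Since $h(t)^2\le\|p_t-p\|_1$, every density of bounded variation satisfies the second condition in (4). **Throughout, $p$ is admissible.** The decisive condition is
$$\lim_{t\to0}\frac{h(2t)}{h(t)}=2.\tag{A}$$

## 2. PROPERTIES OF THE SHIFTED DENSITIES

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $p$. Let $W$ have density $|\hat q|^2/(2\pi)$, where $\hat q$ is the Fourier transform of $q$. Put $h_2(t)=\|d_t+d_{-t}\|$. By Plancherel's theorem,
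$$h(t)^2=4\mathbf E\sin^2\frac{tW}2,\qquad h_2(t)^2=16\mathbf E\sin^4\frac{tW}2=4h(t)^2-h(2t)^2.\tag{5}$$
Define
$$H(t)^2=\mathbf E\min(t^2W^2,1),\qquad G(t)^2=\mathbf E\min(t^4W^4,1),\qquad L(t)=H(t)^2/t^2 .$$
On $(0,\infty)$, the function $H$ is positive, continuous, and nondecreasing, and $L$ is nonincreasing. Comparing the integrands gives
$$h\le2H,\quad h_2\le4G,\quad H(t)^2\asymp\int_0^1h(st)^2ds,\quad G(t)^2\asymp\int_0^1h_2(st)^2ds,\tag{6}$$
$$L(t/2)-L(t)\le3t^{-2}\,\mathbf P\{|W|>1/t\}\le3G(t)^2/t^2.\tag{7}$$
For $t>0$, let $D_t$ be the real function with Fourier transform $-i\operatorname{sign}(\omega)\min(|\omega|,1/t)\hat q(\omega)$. Comparing Fourier multipliers gives
$$\|d_{\pm t}\mp tD_t\|\le3G(t),\qquad \|tD_t\|=H(t),\qquad \|D_a-D_b\|^2\le L(a)-L(b)\quad(a\le b).\tag{8}$$

**Proposition 1.** *Condition* (A) *is equivalent to $G(t)=o(H(t))$ as $t\downarrow0$. It implies the following.*

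(a) *$h(t)\sim H(t)$ and $H(t)^2=o(t)$ as $t\downarrow0$.*

(b) *For each $\eta\in(0,1/2]$ there is $\tau>0$ such that*
$$t\|D_t-D_\rho\|\le2\eta\bigl(H(\rho)+H(t)^2/H(\rho)\bigr)\qquad(0<t,\rho\le\tau).$$

(c) *$\|(|d_t|-q/k)_+\|=o(h(t))$ as $t\to0$, for each fixed $k\ge1$.*

*Proof.* By (5), condition (A) means $h_2=o(h)$. This implies $G=o(H)$ by (6). Conversely, if $G=o(H)$, then $h\sim H$ by (8), and $h_2\le4G=o(h)$.

Assume (A). By (7), there is $\tau$ with $L(t/2)\le(1+\eta^2)L(t)$ for $t\le\tau$. Hence $tL(t)\to0$, which completes (a).

Let $0<a\le b\le\tau$ and $j=\lceil\log_2(b/a)\rceil$. Since $(1+\eta^2)^j\le1+2^j\eta^2$, we have $L(a)\le(1+2\eta^2b/a)L(b)$. Therefore
$$\|D_a-D_b\|^2\le\frac{2\eta^2H(b)^2}{ab},\qquad H(a)^2\le\frac{2a}{b}H(b)^2.$$
Thus $a\|D_a-D_b\|\le2\eta H(b)$ and $b\|D_a-D_b\|\le2\eta H(b)^2/H(a)$. These are the two cases of (b).

By (8), (b), and $H(t)\le H(kt)\le kH(t)$, the functions $e_\pm=d_{\pm kt}\mp kd_t$ have norm $o(h(t))$. Root densities are nonnegative, so $d_{\pm kt}\ge-q$. It follows that $k|d_t|\le q+|e_+|+|e_-|$, which gives (c). □

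We now truncate the likelihood ratio. For an integer $\Lambda\ge2$, put
$$a_t=\min(q_t,\Lambda q),\qquad \ell_t=1-\|a_t\|^2,\qquad r_t=a_t^2+\ell_tp,\qquad w_t=(r_t-p)/q,\tag{9}$$
where $0/0=0$. Then $r_t$ is a density, $d_{TV}(r_t,p_t)\le\ell_t$, and $\langle w_t,q\rangle=0$.

**Proposition 2.** *Let* (A) *hold.*

(a) *For fixed $\Lambda$, we have $\|w_t\|\le(\Lambda+8)h(t)$ for all $t$. As $t\to0$, we have $\ell_t=o(h(t)^2)$ and $\|w_t-2d_t\|=o(h(t))$.*

(b) *If $p>0$ a.e., then for all $B,\eta>0$ there is $\Lambda$ such that $\ell_t\le\eta h(t)^2$ for $|t|\le B$.*

(c) *For all $\Lambda,B$ and $\eta\in(0,1)$ there is $\gamma>0$ such that each $b\in L^2$ with $\|b\|\le\gamma$ admits a number $\lambda$ with*
$$|\langle b,w_t\rangle-\lambda t|\le\eta\bigl(\|b\|^2+h(t)^2\bigr)\qquad(|t|\le B).$$

*Proof.* (a) On the set $\{q_t>2q\}$ we have $q_t\le2d_t$ and $q_t\le4(d_t-q/2)$. Hence $\ell_t\le4h(t)^2$, and $\ell_t=o(h(t)^2)$ by Proposition 1(c). Put $e=a_t-q$. Then
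$$w_t=2e+e^2/q+\ell_tq,\qquad |e|\le\min(|d_t|,\Lambda q),$$
which gives the bound on $\|w_t\|$. Moreover, for every $k\ge1$,
$$|e-d_t|\le(|d_t|-q)_+,\qquad e^2/q\le|d_t|/k+\Lambda(|d_t|-q/k)_+ .$$
Apply Proposition 1(c) and then let $k\to\infty$.

(b) The quantity $\ell_t$ is continuous in $t$ and decreases to zero as $\Lambda\to\infty$. Near $t=0$, use (a) with $\Lambda=2$. On the rest of $[-B,B]$, use Dini's theorem.

(c) Put $\eta_1=\eta/20$. Choose $\tau<B$ so that Proposition 1(b) holds with $\eta_1$, and so that $H(t)\le2h(t)$ and $\|w_{\pm t}\mp2tD_t\|\le\eta_1H(t)$ for $0<t\le\tau$. The case $b=0$ is trivial. For $0<\|b\|\le H(\tau)$, choose $\rho\le\tau$ with $H(\rho)=\|b\|$ and put $\lambda=2\langle b,D_\rho\rangle$. For $|t|\le\tau$,
$$|\langle b,w_t\rangle-\lambda t|\le\eta_1H(\rho)H(t)+4\eta_1\bigl(H(\rho)^2+H(t)^2\bigr)\le\eta\bigl(\|b\|^2+h(t)^2\bigr).$$
For $\tau\le|t|\le B$, the left side is at most $\sqrt2(\Lambda+8)\|b\|+2BH(\rho)^2/\rho$. This tends to zero with $\|b\|$ by Proposition 1(a), while $h$ is bounded away from zero on this range. □

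The map $t\mapsto w_t$ need not be differentiable at zero. Part (c) replaces differentiability by letting each functional $b$ choose the scale at which its slope is measured.

**Discretization.** This construction does not need (A). Averaging $p$ over the cells $[k\Delta,(k+1)\Delta)$ changes it in $L^1$ by at most $4\sup_{|t|\le\Delta}h(t)$. By (4), we may also discard distant cells and round the masses. Thus, in time polynomial in $1/\zeta$, we obtain a rational step density $\bar p$ such that $\bar q=\sqrt{\bar p}$ satisfies $\|\bar q-q\|\le\zeta$, and $h(t)\le\zeta$ for $|t|\le\Delta$. Both $1/\Delta$ and the radius of the support are polynomial in $1/\zeta$.

Let $\bar p_t,\bar q_t$ be the shifts of $\bar p,\bar q$ by $\Delta\lfloor t/\Delta\rfloor$. Then $\|\bar q_t-q_t\|\le2\zeta$. Put $\bar h(t)=\|\bar q_t-\bar q\|$, and define $\bar\ell_t,\bar r_t,\bar w_t$ by (9). The function $\min(x,\Lambda y)^2/y$ is Lipschitz on the nonnegative quadrant. So, with constants depending only on $\Lambda$,
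$$|\bar\ell_t-\ell_t|+\|\bar w_t-w_t\|+|\bar h(t)^2-h(t)^2|=O(\zeta),\qquad \|w_t-w_{t'}\|=O(h(t-t')).\tag{10}$$

## 3. APPROXIMATE SOLUTION OF THE PROBLEM

In Propositions 3 and 4, each of the independent variables $\xi_1,\dots,\xi_M$ has either the density $p$ or the standard normal density. The latter is admissible and positive, and it satisfies (A) because $h(t)^2=2(1-e^{-t^2/8})$. In coordinate $j$, the symbols $h,\bar p,\bar w_t$, and so on refer to the density of $\xi_j$.

Let $g\colon\mathbb R^M\to[0,1]$ be measurable. Let $\mathcal H_j$ consist of the functions that are constant on cells, vanish where $\bar p=0$, and are orthogonal to $\bar q$. On the orthogonal sum $\mathcal H=\bigoplus_j\mathcal H_j$, define
$$\widetilde F(z)=\int g(x)\prod_{j=1}^M\bigl(\bar p(x_j)+\bar q(x_j)z_j(x_j)\bigr)\,dx .$$
This function is affine in each $z_j$.

Independently for each $j$, choose a cell $I_j$ according to $\bar p$. Define a random point $Z\in\mathcal H$ by
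$$\bar p+\bar qZ_j=\nu_j,\qquad \nu_j=\tfrac12\bigl(\bar p+\mathbf 1_{I_j}/\Delta\bigr).$$

**Proposition 3.** *Let $b^1,\dots,b^r$ be independent copies of $b=\nabla\widetilde F(Z)$. Then $\|b^i\|^2\le1/2$. With probability at least $0.99$, all $z,z'\in\mathcal H$ of norm at most $R$ satisfy*
$$|\widetilde F(z)-\widetilde F(z')|^2\le e^{4R^2}\Bigl(\max_{i\le r}\langle b^i,z-z'\rangle^2+\frac{40R^2}{\sqrt r}\Bigr).\tag{11}$$

*Proof.* Let $g_j$ be the conditional expectation of $g$ under $\prod_i\nu_i$, given the cell containing $x_j$. Then
$$b_j=\Bigl(g_j-\int g_j\bar p\Bigr)\bar q.\tag{12}$$
Since $\bar p\le2\nu_j$, Bessel's inequality gives
$$\|b\|^2=\sum_j\operatorname{Var}_{\bar p}g_j\le2\sum_j\operatorname{Var}_{\nu_j}g_j\le2\operatorname{Var}g\le\tfrac12 .$$

Direct summation over the cells shows that $\mathbf EZ_j=0$ and $\mathbf E\langle w,Z_j\rangle Z_j=w/4$ for $w\in\mathcal H_j$. Hence every function $\phi$ that is affine in each coordinate satisfies
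$$\phi(z)=\mathbf E\Bigl[\phi(Z)\prod_j\bigl(1+4\langle z_j,Z_j\rangle\bigr)\Bigr].$$
The product has second moment $\prod_j(1+4\|z_j\|^2)$, so $\phi(z)^2\le e^{4\|z\|^2}\mathbf E\phi(Z)^2$. Apply this to $\phi=\langle\nabla\widetilde F(\cdot),z-z'\rangle$ on the segment joining $z$ and $z'$. By the mean value theorem,
$$|\widetilde F(z)-\widetilde F(z')|^2\le e^{4R^2}\,\mathbf E\langle b,z-z'\rangle^2 .$$
The operator $r^{-1}\sum_ib^i\otimes b^i-\mathbf E\,b\otimes b$ has expected squared Hilbert–Schmidt norm at most $1/r$. Its norm is therefore at most $10/\sqrt r$ with probability at least $0.99$, and (11) follows. □

In the next statement, evaluating $g$ at a uniformly random point of a box counts as one operation.

**Proposition 4.** *Let* (A) *hold, and fix $\kappa,B,\varepsilon>0$. Let $v\colon U\to\mathbb R^M$ be a rational affine map with*
$$\sum_jh(v_j(u))^2\le\kappa,\qquad |v_j(u)|\le B\qquad(u\in U).$$
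*Put $F(v)=\mathbf Eg(\xi_1+v_1,\dots,\xi_M+v_M)$. In polynomial time, with probability at least $0.9$, one can find $u\in U$ maximizing $F(v(u))$ within $\varepsilon$. If $p>0$ a.e., the degree of the polynomial depends only on $p$.*

*Proof.* Put $\varepsilon'=\varepsilon/10$. Constants in this proof depend only on $p,\kappa,B,\varepsilon$. In Steps 1–4 we assume that, for some constant $\Lambda$ and both densities,
$$\ell_t\le\varepsilon'h(t)^2/\kappa\qquad(|t|\le B).\tag{13}$$
By Proposition 2(b), this holds if $p>0$ a.e.

*Step 1: passage to $\widetilde F$.* Discretize with $\zeta=\zeta_0/M$, where the small constant $\zeta_0$ is chosen last. Put $z(v)=(\bar w_{v_j})_j$. By Proposition 2(a), (10), and (13), every $v\in v(U)$ satisfies
$$\|z(v)\|\le R:=(\Lambda+8)\sqrt\kappa+1,\qquad |F(v)-\widetilde F(z(v))|\le\sum_jd_{TV}(p_{v_j},\bar r_{v_j})\le2\varepsilon'.\tag{14}$$

*Step 2: a constant number of directions.* Choose constants $r$ and $\omega\in(0,1)$ with $e^{4R^2}(\omega^2+40R^2/\sqrt r)\le\varepsilon'^2$, and sample $r$ copies of $Z$. For each copy, estimate all the cell values of the functions $g_j$ within $\omega/(8R\sqrt M)$ by sample means. By (12) and Hoeffding's inequality, polynomially many samples give vectors $\hat b^i$ with $\|\hat b^i-b^i\|\le\omega/(8R)$, with probability at least $0.99$. In particular, $\|\hat b^i\|\le1$. By (11) and (14), for $v,v'\in v(U)$,
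$$\max_i|\langle\hat b^i,z(v)-z(v')\rangle|\le3\omega/4\quad\Longrightarrow\quad|F(v)-F(v')|\le5\varepsilon'.\tag{15}$$

*Step 3: linearization.* Take $\eta=\omega/(16(1+\kappa))$ and the corresponding $\gamma$ from Proposition 2(c). Let $J$ be the set of $j$ such that $\|\hat b^i_j\|>\gamma$ for some $i$. Then $|J|\le r/\gamma^2$. For $j\notin J$, Proposition 2(c) and (10) give a number $\lambda_{ij}$ with
$$|\langle\hat b^i_j,\bar w_t\rangle-\lambda_{ij}t|\le\eta\bigl(\|\hat b^i_j\|^2+\bar h(t)^2\bigr)+O(\zeta)\qquad(|t|\le B).$$
Both $\bar w_t$ and $\bar h(t)$ are step functions of $t$. So these are polynomially many linear inequalities in one unknown. Allowing an additional slack $\zeta$, we can compute a rational solution.

Put $\lambda^i(v)=\sum_{j\notin J}\lambda_{ij}v_j$. On $v(U)$,
$$\Bigl|\sum_{j\notin J}\langle\hat b^i_j,\bar w_{v_j}\rangle-\lambda^i(v)\Bigr|\le\eta(1+\kappa)+O(\zeta_0)\le\omega/8.$$
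In particular, $|\lambda^i(v)|\le R+1$.

*Step 4: enumeration.* The vector $\bigl((\lambda^i(v(u)))_{i\le r},(v_j(u))_{j\in J}\bigr)$ lies in a box of constant dimension and size. Divide this box into boxes of a small constant side $\beta$. By (10), if $v$ and $v'$ fall in the same small box, then
$$|\langle\hat b^i,z(v)-z(v')\rangle|\le\omega/4+\beta+O(|J|\beta^{\delta})+O(\zeta_0)\le3\omega/4 .$$
For each small box, use linear programming to find a strategy falling in it, if there is one. By (15), one of these candidates is optimal within $5\varepsilon'$. Estimate $F$ within $\varepsilon'$ at all candidates, sampling from the step densities, and return the best. The error is at most $7\varepsilon'$. All exponents in the running time depend only on $p$.

*Step 5: densities with zeros.* Take $\Lambda=2$. By Proposition 2(a), (13) holds with some constant $\tau>0$ in place of $B$. Since $h$ is bounded away from zero on $[\tau,B]$, each $v\in v(U)$ has at most a constant number $k$ of coordinates with $|v_j|>\tau$.

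Enumerate the sets $S$ of at most $k$ coordinates and the boxes of a fine constant grid in $[-B,B]^S$. Each choice defines a subpolytope of $U$ on which $v_S$ lies in the box and $|v_j|\le\tau$ for $j\notin S$. On it, replacing $v_S$ by a corner of the box changes $F$ by at most $\varepsilon'$. Absorb this corner into $g$, set $v_S=0$, and generate candidates by Steps 1–4.

The subpolytope containing a maximizer yields a candidate that is optimal within $7\varepsilon'$. Selection among all candidates loses at most $2\varepsilon'$ more. The enumeration multiplies the time by $O(M^k)$. □

**Theorem 1.** *Let $p$ be admissible and satisfy* (A). *For every $\varepsilon$, an $\varepsilon$-solution of each instance satisfying* (2) *and* (3) *can be found in time $N^{K}$, where $K=K(p,\alpha,\theta,\varepsilon)$. If also $p>0$ a.e., it can be found in time $KN^d$, where $d$ depends only on $p$.*

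*Proof.* We may take $\varepsilon$ rational. Let $y(x)$ be the lexicographically first vertex of $Y$ minimizing $x^\top y$. Add independent standard normal coordinates $\xi'_0\in\mathbb R$ and $\xi'\in\mathbb R^m$. With $\beta=\varepsilon^2/16$, put
$$F_\psi(u)=\mathbf P\bigl\{c_1^\top u+\beta\xi'_0+(f+Cu+\beta\xi')^\top y(A_2u+X)\le\psi\bigr\}$$
and $P_\psi(u)=\mathbf P\{\Psi(u,X)\le\psi\}$. Given $X$, the added term has mean zero and variance at most $2\beta^2$. By Chebyshev's inequality,
$$P_{\psi-\varepsilon/4}(u)-\varepsilon/8\le F_\psi(u)\le P_{\psi+\varepsilon/4}(u)+\varepsilon/8.\tag{16}$$

Fix $u_0\in U$. The function $F_\psi$ has the form in Proposition 4, with
$$v(u)=\Bigl(\bigl((A_2(u-u_0))_j/\sigma_j\bigr)_{j\le m},\ c_1^\top(u-u_0)/\beta,\ C(u-u_0)/\beta\Bigr).$$
By (2), the last $m+1$ coordinates have squared norm at most $8/\beta^2$. The Hellinger affinity is at least $1-d_{TV}$, so (3) gives $\prod_{j\le m}(1-h(v_j)^2/2)\ge1-\theta$. Hence $\sum_{j\le m}h(v_j)^2\le-2\ln(1-\theta)$. These $v_j$ are also bounded, because $d_{TV}(p_t,p)\to1$ as $|t|\to\infty$. Thus Proposition 4 applies with constant $\kappa$ and $B$.

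One evaluation of $g$ requires solving the Follower's linear program. Finite precision suffices. Indeed, $g$ is constant on the open cells of an arrangement of $2^{N^{O(1)}}$ hyperplanes. Rounding a uniform point of a sampling box to polynomially many bits therefore changes $g$ with exponentially small probability.

For each multiple $\psi$ of $\varepsilon/4$ in $[-3,3]$, find $u_\psi$ maximizing $F_\psi$ within $\varepsilon/8$, and estimate $F_\psi(u_\psi)$ within $\varepsilon/8$. Repetition makes all these computations succeed together with probability at least $2/3$. Return $u_\psi$ for the least $\psi$ whose estimate is at least $\alpha+\varepsilon/2$.

By (16), a grid point in $[\psi^*(\alpha+\varepsilon)+\varepsilon/4,\ \psi^*(\alpha+\varepsilon)+\varepsilon/2]$ passes this test. Also by (16), the returned strategy satisfies $P_{\psi+\varepsilon/4}(u_\psi)\ge\alpha$. It is therefore an $\varepsilon$-solution. □

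## 4. HARDNESS OF THE PROBLEM

A *test* consists of a polytope $U$, affine functions $v_j(u)$, thresholds $\tau_k$, and a system of affine inequalities $T_i(b)\le0$ in the bits
$$b_{jk}=\mathbf 1\{\xi_j+v_j(u)<\tau_k\}.$$
All data are rational, the $\xi_j$ are independent with density $p$, and we require
$$\sum_jh\bigl(v_j(u)-v_j(u')\bigr)^2\le\theta^2\qquad(u,u'\in U).\tag{17}$$
Let $Q(u)$ be the probability that the system holds. Every step function of $\xi_j+v_j(u)$ is an affine function of such bits, so step functions may occur in the system.

**Proposition 5.** *For fixed $\varepsilon>0$, a test can be converted in polynomial time into an instance of* (1) *satisfying* (2) *and* (3), *with the same $U$ and with $c_1=0$, $C=0$. For each $u\in U$, outside an event of probability at most $\varepsilon$, the loss is $0$ if the system holds and $1/2$ otherwise.*

*Proof.* Make the coefficients of the $T_i$ integral, and let $E\ge1$ bound the sum of their absolute values, including the constant terms. The Follower's constraints are
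$$0\le y_{jk}\le1,\quad y_j=\sum_ky_{jk},\quad 0\le z\le1,\quad 0\le z'\le E,\quad z+z'\ge T_i((y_{jk})).$$

An interval of length $2\omega$ has probability at most $d_{TV}(p_{2\omega},p)\le h(2\omega)$. By (4), we can choose $\omega>0$ of polynomial length such that, for each $u$, all the inequalities $|\xi_j+v_j(u)-\tau_k|>\omega$ hold with probability at least $1-\varepsilon/2$. Put $\gamma=\omega/(4E)$.

Give $y_j$ the cost $\xi_j+v_j(u)$. Give $y_{jk}$, $z$, $z'$ the costs $-\tau_k$, $\gamma$, $2\gamma$, each perturbed by a small multiple of an independent copy of $\xi$. By (4), we can keep all these perturbations below $\gamma/2$ in absolute value with probability at least $1-\varepsilon/2$.

Suppose both events occur. For fixed $(y_{jk})$, put $S=\max(0,\max_iT_i((y_{jk})))$. The optimal choice is $z=\min(S,1)$ and $z'=S-z$, and its cost is $(5\gamma E/2)$-Lipschitz in each $y_{jk}$. After eliminating $y_j$, the coefficient of $y_{jk}$ has the sign of $\xi_j+v_j(u)-\tau_k$ and absolute value above $7\gamma E/2$. Hence $y_{jk}=b_{jk}$ at the optimum. Then $S$ is an integer, so $z=0$ if the system holds and $z=1$ otherwise.

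Finally, use $z/2$ as a variable and let it be the loss. Rescale the other variables to obtain (2). Rescaling preserves total variation, so (17) gives (3). □

Consequently, for $\varepsilon<1/2$, an algorithm for $\varepsilon$-solutions distinguishes between
$$\max_UQ\ge\alpha+3\varepsilon\qquad\text{and}\qquad\max_UQ\le\alpha-3\varepsilon.\tag{18}$$
Indeed, in the first case $\psi^*(\alpha+\varepsilon)\le0$, so every $\varepsilon$-solution has $Q(u)\ge\alpha-\varepsilon$. It remains to estimate $Q(u)$ within $\varepsilon/2$.

Below, data depending only on $p$, the fixed parameters, and the input length are built into a circuit. Randomness is removed by amplifying the success probability and fixing the random bits [14].

**Theorem 2.** *Let an admissible $p$ satisfy* (A) *and vanish on a set of positive measure. Fix $\alpha,\theta$. Suppose that, for some $d$ and every $\varepsilon$, $\varepsilon$-solutions under* (2) *and* (3) *can be found in time $K(\varepsilon)N^d$. Then $k$-Clique on $n$ vertices has circuits of size $K'(k)n^{d'}$, with $d'$ independent of $k$.*

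*Proof.* The function $\pi(t)=\mathbf P\{p(\xi+t)=0\}$ is continuous. If it vanished near zero, the set $\{p>0\}$ would be invariant, up to null sets, under small shifts and hence under all shifts. This is impossible. So $\pi(t)>0$ for some arbitrarily small rational $t$.

Put $U=\{u\in[0,1]^n\mid\sum_ju_j=k\}$, $v_j=tu_j$ for $j\ge1$, and $v_0=0$. By Proposition 1(a), the sum in (17) is $O(k|t|)$. Choose $t$, independently of $n$, so that (17) holds and $\pi:=\pi(t)>0$.

Discretize with $\zeta=\pi/(28n)$ and put $A=\{\bar p_t>4n\bar p\}$. Then $\mathbf P\{\xi\in A\}\le1/(4n)+\zeta\le1/(2n)$. Since $\int(p_t-4np)_+\ge\pi$, we also have
$$\mathbf P\{\xi+t\in A\}\ge\int(\bar p_t-4n\bar p)_+-2\zeta\ge\pi-14n\zeta=\pi/2 .$$

Take a positive rational $\varepsilon\le\alpha(1-\alpha)(\pi/2)^k/14$. Let $a_j=\mathbf 1\{\xi_j+v_j\in A\}$ for $j\ge1$. Let $a_0$ be a threshold bit of $\xi_0$ with mean $\alpha_0\in[\alpha-4\varepsilon,\alpha-3\varepsilon]$. Use the system
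$$\sum_{j\ge1}a_j\ge k(1-a_0),\qquad a_i+a_j\le1+a_0\quad(i\ne j\text{ nonadjacent}).$$
If the graph has no $k$-clique, then $Q\equiv\alpha_0$. At the indicator vector of a $k$-clique,
$$Q\ge\alpha_0+\tfrac12(1-\alpha_0)(\pi/2)^k\ge\alpha+3\varepsilon .$$
This is the gap (18). The accuracy $\varepsilon$ is independent of $n$, and the instance has size $K''(k)n^{O(1)}$. □

When (A) fails, some statistic has a mean that depends on the shift nonlinearly, by an amount comparable with the squared Hellinger distance.

**Proposition 6.** *Let* (A) *fail. There are constants $K\ge1$, $b\in(0,1)$ and arbitrarily small $\chi>0$ with the following property. There exist a rational $a>0$ and a rational step function $s$, of total description length at most $\chi^{-K}$, such that $\phi(z)=\mathbf Es(\xi+az)+\mathbf Es(\xi-az)$ satisfies*
$$h(az)\le2\chi,\qquad \mathbf Es(\xi+az)^2\le K\chi^2,\qquad \phi(z)\le\phi(1)+K\chi^3\qquad(|z|\le1),$$
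$$\phi(z)\le\phi(1)-\chi^2/K\qquad(|z|\le b).$$
*If $\limsup_{t\to0}h(2t)/h(t)<2$, such a $\chi$ exists in $[x^K,x]$ for every small $x>0$.*

*Proof.* *Step 1: the scale.* By Proposition 1, $G(t_0)\gtrsim H(t_0)$ for arbitrarily small $t_0$. Under the condition on the upper limit, this holds for all small $t_0$, by (5) and (6). Also $t\lesssim H(t)\lesssim t^\delta$ for $t\le1$.

Put $\beta=\delta/2$. Let $t_1$ maximize $H(t)/t^\beta$ on $(0,t_0]$, and set $T=\min(2t_1,t_0)$ and $\chi=H(T)$. Then
$$H(t)\le2(t/T)^\beta\chi\quad(0<t\le T),\qquad G(T)\gtrsim\chi.\tag{19}$$
The first bound follows from maximality. The second is immediate if $T=t_0$. If $T=2t_1$, maximality gives $L(T/2)\ge2L(T)$, so $3G(T)^2\ge\chi^2$ by (7).

Furthermore, $t_1^\beta\gtrsim H(t_1)/t_1^\beta\ge H(t_0)/t_0^\beta\gtrsim t_0$. Hence $t_0^{1/\beta}\lesssim\chi\lesssim t_0^\delta$, which gives the last assertion.

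*Step 2: a large second difference.* By (6) and (19), there is $t\in(0,T]$ with $h_2(t)\ge\kappa\chi$, for a constant $\kappa\in(0,1]$. We find a measurable $s$ such that $\mathcal M(v)=\mathbf Es(\xi+v)$ satisfies
$$|s|\le1,\qquad \|sq\|\lesssim\chi,\qquad \mathcal M(t)+\mathcal M(-t)-2\mathcal M(0)\gtrsim\chi^2.\tag{20}$$
Put $e=d_t+d_{-t}$, $\lambda=\kappa^2/32$, and $E=\{q>0,\ \max(|d_t|,|d_{-t}|)\le\lambda q\}$.

Suppose first that $\int_Ee^2\ge h_2(t)^2/2$. Take $s=\mathbf 1_Ee/q$. Then $|s|\le2\lambda$ and $\|sq\|\le4\chi$. Since $p_t+p_{-t}-2p=2qe+d_t^2+d_{-t}^2$, the second difference in (20) is at least $h_2(t)^2-16\lambda\chi^2\ge\kappa^2\chi^2/2$.

Otherwise, $\int_{E^c}e^2\ge h_2(t)^2/2$. Wherever $e\ne0$ on $E^c$, the larger of $|d_{\pm t}|$ exceeds $\lambda q$ and is at least $|e|/2$. So for some $t'=\pm t$, one of the sets $A=\{d_{t'}>\lambda q\}$ or $A=\{d_{t'}<-\lambda q\}$ satisfies $\int_Ad_{t'}^2\ge h_2(t)^2/32$. Take $s=\mathbf 1_A$ and $m_j=\mathcal M(jt')$. Then
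$$m_j\ge0,\qquad m_0\le h(t)^2/\lambda^2\lesssim\chi^2,\qquad |m_1-m_0|=\int_A|d_{t'}|(q_{t'}+q)\ge\int_Ad_{t'}^2\gtrsim\chi^2.$$
Choose a constant integer $l$ with $l|m_1-m_0|\ge m_0+\chi^2$, and let $\Gamma=\max_{|j|<l}|m_{j+1}-2m_j+m_{j-1}|$. Summing second differences gives
$$0\le\min(m_l,m_{-l})\le m_0-l|m_1-m_0|+l^2\Gamma .$$
Thus $\Gamma\ge\chi^2/l^2$. For the maximizing $j$, replace $s(x)$ by $\pm s(x+jt')$ with the appropriate sign. This increases $\|sq\|$ by at most $h(jt')\le2l\chi$, so (20) holds.

*Step 3: conclusion.* For $|v|\le t$ we have $h(v)\le2\chi$, and hence $\|sq_v\|\lesssim\chi$. By (19),
$$|\mathcal M(v)-\mathcal M(0)|\le(\|sq_v\|+\|sq\|)\,h(v)\lesssim\chi^2(|v|/t)^\beta .$$
Let $a$ maximize $\mathcal M(v)+\mathcal M(-v)$ on $[0,t]$. Then $\phi\le\phi(1)$ on $[-1,1]$, $\phi(1)-\phi(0)\gtrsim\chi^2$, and $\phi(z)-\phi(0)\lesssim\chi^2|z|^\beta$. A small constant $b$ gives the required inequalities.

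It remains to make the data rational. Since $|\mathcal M(v)-\mathcal M(v')|\le2h(v-v')$, rounding $a$ down to $O(\log(1/\chi))$ bits costs $O(\chi^3)$. Discretize with $\zeta=\chi^3$. Replace $s$ by its cell averages, rounded within $\chi^3$, on the supports of the $\bar p_v$ with $|v|\le1$, and by zero elsewhere. Averaging preserves $\int s\bar p_v$ and does not increase $\int s^2\bar p_v$. As $\|\bar p_v-p_v\|_1\le4\zeta$, all the bounds change by $O(\chi^3)$. □

We use the hardness of Label Cover [15–17] in the following form. For each $\nu>0$ there are an integer $l$ and a polynomial reduction from 3-SAT to bipartite graphs, regular on the left, with a map $\pi_e\colon\{1,\dots,l\}\to\{1,\dots,l\}$ on each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the left label to the right label. A satisfiable formula yields a graph in which some labeling satisfies all edges. For an unsatisfiable formula, no labeling satisfies more than a fraction $\nu$ of them.

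**Theorem 3.** *Let an admissible $p$ violate* (A). *For all $\alpha,\theta$ there is $\varepsilon>0$ with the following property. If $\varepsilon$-solutions under* (2) *and* (3) *can be found in polynomial time, then 3-SAT on formulas of length at most $N$ has circuits of size $N^{O(1)}$ for infinitely many $N$. If moreover $\limsup_{t\to0}h(2t)/h(t)<2$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Take $K,b$ from Proposition 6 and a Label Cover instance with $\nu<b/2$. Let it have $n_0$ left vertices. A point $u\in U$ assigns to each vertex $i$ a probability vector $(u_{i1},\dots,u_{il})$, in such a way that each $\pi_e$ maps the left distribution to the right one. If $U$ is empty, the formula is unsatisfiable. Otherwise, for each left vertex $i$ and $1\le k\le l$, put
$$z_{ik}(u)=2(u_{i1}+\dots+u_{ik})-1 .$$
For a satisfiable formula, some $u\in U$ has all $z_{ik}=\pm1$.

Let the formula be unsatisfiable, and let $u\in U$. Suppose that at least half of the left vertices had a label of probability above $b$. Assign these labels, and label the right vertices at random according to $u$. This would satisfy a fraction at least $b/2$ of the edges on average, a contradiction. So at least half of the left vertices have all $u_{ik}\le b$. For each of them, the sequence $-1,z_{i1},\dots,z_{il}=1$ has steps at most $2b$, and therefore some $|z_{ik}|\le b$.

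Take $\chi,a,s$ from Proposition 6 with $R=\lfloor\theta^2/(32n_0l\chi^2)\rfloor\ge1$. Let the functions $v_j$ consist of $R$ copies of each of $az_{ik}$ and $-az_{ik}$. Their number $M=2Rn_0l$ satisfies $\theta^2/32\le M\chi^2\le\theta^2/16$. Since $h(v_j(u)-v_j(u'))\le4\chi$, condition (17) holds. Put
$$S=\sum_{j=1}^Ms(\xi_j+v_j(u))-M\phi(1)/2 .$$
Then $\operatorname{Var}S\le K$ and $\mathbf ES=R\sum_{i,k}(\phi(z_{ik})-\phi(1))$. For a satisfiable formula, $\mathbf ES=0$ at some $u$. For an unsatisfiable formula and small $\chi$, every $u$ satisfies
$$\mathbf ES\le-M\chi^2\Bigl(\frac1{4lK}-\frac{K\chi}2\Bigr)\le-2\gamma,\qquad \gamma=\frac{\theta^2}{512\,lK}.$$

Let $V$ be independent of $S$ and uniform on $[0,1]$. For a constant $\eta>0$, consider the inequality
$$V\le\alpha+\eta(S+\gamma).\tag{21}$$
The distribution function $F_V$ of $V$ satisfies $|F_V(\alpha+x)-\alpha-x|\le x^2/(4\min(\alpha,1-\alpha))$. Choose a rational $\eta\le2\gamma\min(\alpha,1-\alpha)/(K+\gamma^2)$. Then (21) has probability at least $\alpha+\eta\gamma/2$ when $\mathbf ES=0$, and at most $\alpha-\eta\gamma/2$ when $\mathbf ES=-2\gamma$. By monotonicity, the second bound also holds when $\mathbf ES<-2\gamma$.

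Put $\varepsilon=\eta\gamma/10$. Replace $V$ by a rational step function of an additional coordinate $\xi_0$ whose distribution function is uniformly within $\varepsilon$ of $F_V$. Round the constant term of (21) within $\varepsilon$. We obtain a test with the gap (18), where $\varepsilon$ does not depend on the formula or on $\chi$.

For formulas of length at most $N$ we have $n_0\le N^{d}$ for some $d$, and the test has size polynomial in $N$ and $1/\chi$. For each small $\chi$ supplied by Proposition 6, take the largest $N$ with $32lN^d\chi^2\le\theta^2$. Then $1/\chi=N^{O(1)}$, which gives the circuits for infinitely many $N$. Under the condition on the upper limit, the last assertion of Proposition 6 supplies a suitable $\chi$ for every large $N$. □

Theorems 1–3 give the classification.

**Corollary 1.** *Assume that 3-SAT does not have polynomial-size circuits even for infinitely many lengths, and that $k$-Clique has no circuits of size $K(k)n^{O(1)}$. Let $p$ be admissible, fix $\alpha,\theta\in(0,1)$, and consider the instances satisfying* (2) *and* (3).

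(a) *One can find $\varepsilon$-solutions in polynomial time for every fixed $\varepsilon$ if and only if* (A) *holds.*

(b) *The degree of the polynomial can be independent of $\varepsilon$ if and only if* (A) *holds and $p>0$ a.e.*

## 5. EXAMPLES OF DISTRIBUTIONS

*Finite Fisher information.* In this case $\mathbf EW^2<\infty$, so $h(t)^2\sim t^2\mathbf EW^2$ by (5), and (A) holds. The normal, logistic, Laplace, and Cauchy laws therefore belong to the first class. The lognormal law belongs to the second. No law supported on a half-line belongs to the first class.

*Jumps.* For the uniform law on $[0,1]$, we have $h(t)^2=2|t|$ when $|t|\le1$. For the exponential and truncated normal laws, $h(t)^2$ is also asymptotic to a multiple of $|t|$. The ratio in (A) tends to $\sqrt2$, so there is no approximation scheme unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Thus the uniform costs used in the small taxation example of [1] make the general problem hard to approximate, however small the Leader's influence is.

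*The gamma law with rational shape $a$.* Here $|\hat q(\omega)|^2$ is proportional to $(1+4\omega^2)^{-(a+1)/2}$. By (5), $h(t)^2$ is asymptotic to a multiple of $|t|^a$ for $a<2$, of $t^2\ln(1/|t|)$ for $a=2$, and of $t^2$ for $a>2$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, an approximation scheme exists exactly when $a\ge2$. The symmetric triangular law behaves like the case $a=2$. These two laws admit a scheme although their Fisher information is infinite.

## CONCLUSION

For independent costs with a common admissible density and bounded influence of the Leader, we have classified the approximability of the normalized bilevel quantile problem, under the stated complexity hypotheses. The answer depends only on the limit of $h(2t)/h(t)$ and on whether the density vanishes on a set of positive measure. It does not depend on the reliability level or on the bound $\theta\in(0,1)$.

The constants in Theorem 1 are very large, and we make no claim of practical efficiency. Their optimal dependence on $\varepsilon$ and a classification for dependent costs are not addressed here.

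## REFERENCES

1. S. V. Ivanov, "A Bilevel Stochastic Programming Problem with Random Parameters in the Follower's Objective Function," J. Appl. Ind. Math. **12** (4), 658–667 (2018).
2. S. V. Ivanov and A. I. Kibzun, "On the Convergence of Sample Approximations for Stochastic Programming Problems with Probabilistic Criteria," Autom. Remote Control **79** (2), 216–228 (2018).
3. P. Hansen, B. Jaumard, and G. Savard, "New Branch-and-Bound Rules for Linear Bilevel Programming," SIAM J. Sci. Stat. Comput. **13** (5), 1194–1217 (1992).
4. S. Dempe, S. V. Ivanov, and A. Naumov, "Reduction of the Bilevel Stochastic Optimization Problem with Quantile Objective Function to a Mixed-Integer Problem," Appl. Stoch. Models Bus. Ind. **33** (5), 544–554 (2017).
5. J. Burtscheidt, M. Claus, and S. Dempe, "Risk-Averse Models in Bilevel Stochastic Linear Programming," SIAM J. Optim. **30** (1), 377–406 (2020).
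6. C. Buchheim, D. Henke, and J. Irmai, "The Stochastic Bilevel Continuous Knapsack Problem with Uncertain Follower's Objective," J. Optim. Theory Appl. **194**, 521–542 (2022).
7. A. De, "Boolean Function Analysis Meets Stochastic Optimization: An Approximation Scheme for Stochastic Knapsack," in *Proceedings of SODA* (2018).
8. L. A. Shepp, "Distinguishing a Sequence of Random Variables from a Translate of Itself," Ann. Math. Stat. **36** (4), 1107–1112 (1965).
9. L. Le Cam and G. L. Yang, *Asymptotics in Statistics* (Springer, New York, 1990).
10. A. De, E. Mossel, and J. Neeman, "Robust Testing of Low-Dimensional Functions," in *Proceedings of STOC* (2021); arXiv:2004.11642.
11. A. Frieze and R. Kannan, "Quick Approximation to Matrices and Applications," Combinatorica **19** (2), 175–220 (1999).
12. N. J. Kalton and N. T. Peck, "Twisted Sums of Sequence Spaces and the Three Space Problem," Trans. Amer. Math. Soc. **255**, 1–30 (1979).
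13. D. Dobkin, R. J. Lipton, and S. Reiss, "Linear Programming Is Log-Space Hard for P," Inform. Process. Lett. **8** (2), 96–97 (1979).
14. S. Arora and B. Barak, *Computational Complexity: A Modern Approach* (Cambridge Univ. Press, Cambridge, 2009).
15. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems," J. ACM **45** (3), 501–555 (1998).
16. R. Raz, "A Parallel Repetition Theorem," SIAM J. Comput. **27** (3), 763–803 (1998).
17. U. Feige, "A Threshold of ln n for Approximating Set Cover," J. ACM **45** (4), 634–652 (1998).
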